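# A Tower Lower Bound for Index Reduction by Elimination Ideals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential-algebraic refinement logic (dARL) certifies an index reduction procedure that repeatedly computes the elimination ideal of a polynomial differential-algebraic equation (DAE) and appends its differentials. This paper shows that, for quadratic systems in $n$ variables, the worst-case number of rounds is a tower of exponentials of height $\Theta(n)$. Deciding whether the procedure ever reaches an implicit ODE is TOWER-complete. The hard systems are overdetermined, and they are linear with constant coefficients once their parameters and one sign are fixed. The lower bound covers every index reduction certificate whose constraints are justified by ideal membership. It does not cover justification by arbitrary real arithmetic, for which $n+1$ stages suffice.

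**Keywords:** differential-algebraic equations · index reduction · ascending chains of ideals · non-elementary complexity

## 1 Introduction

Models of circuits and mechanisms often combine differential equations with algebraic constraints. Such *differential-algebraic equations* (DAEs) can have hidden constraints, which *index reduction* exposes by differentiation. Hellwig, Qian and Platzer [8] show how to certify this process in their logic dARL. In each round, their procedure computes a basis of the elimination ideal, which consists of the polynomial combinations of the equations that are free of differential variables. It then appends the differentials of this basis. Their derived rule IR turns any finite number of rounds into a proof that the resulting system is equivalent to the original one from consistent initial states.

This leaves open how many rounds are needed. For an explicit polynomial ODE with algebraic constraints, the procedure computes Lie derivatives. Novikov and Yakovenko [14] bound the length of the resulting chain of ideals by $d^{n^{O(n^2)}}$ for degree $d\ge2$ and $n$ variables. Doubly exponential bounds are also known for differential elimination up to radicals in general DAEs [15]. One might therefore expect the completeness result of [8] to admit a doubly exponential bound. It admits no elementary bound.

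**Contributions.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. First, we construct overdetermined quadratic DAEs in $52h+85$ variables on which the procedure reaches an implicit ODE, but only after more than $\mathrm{tow}(h)$ rounds. Every basis of the final elimination ideal also has degree above $\mathrm{tow}(h)$ (Theorem 1). The systems have just two branches, given by one equation $z'^2=1$. Second, we prove that the procedure stops on every polynomial DAE within a tower of height linear in $n$ (Theorem 2). Third, we show that deciding whether it reaches an implicit ODE is TOWER-complete (Theorem 3).

The lower bound holds for every choice of constraints within the elimination ideals. Rule IR also accepts constraints that follow only over the reals. With these, a classical dimension argument brings the number of stages down to $n+1$ (Proposition 1), and three stages suffice for our examples. Thus the two ways of discharging the premises of IR are separated by a non-elementary gap.

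## 2 Index Reduction by Elimination

This section restates the procedure of [8, Sect. 4] algebraically.

**Notation.** Let $\mathbf x=(x_1,\dots,x_n)$ with $n\geq1$, and let $\mathbf x'$ be a tuple of independent differential variables. The differential of $\varphi\in\mathbb Q[\mathbf x]$ is
$$(\varphi)'=\sum_i \frac{\partial\varphi}{\partial x_i}\,x_i'.$$
It is applied elementwise to sets. Angle brackets denote generated ideals, and $J:\tilde J=\{r\mid r\tilde J\subseteq J\}$. A parameter is a variable $y$ subject to $y'=0$.

**Definition 1 (DAE).** A *DAE* is a finite set $F\subseteq\mathbb Q[\mathbf x,\mathbf x']$, read as the system $F=0$. It is *regular*, or an *implicit ODE*, if its Jacobian with respect to $\mathbf x'$ has rank $n$ at every real zero of $F$.

At a zero of $F$, the gradient of any element of $\langle F\rangle$ is a linear combination of the gradients of $F$. Hence, if $F$ is regular and $\langle F\rangle\subseteq\langle G\rangle$, then $G$ is regular.

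**Definition 2 (Certificate).** A *certificate* with $m$ stages for $F$ is a sequence
$$G_0=F,\qquad G_{k+1}=G_k\cup(R_k)'\quad(k<m),$$
where $R_k\subseteq\mathbb Q[\mathbf x]$ is finite and $G_k=0\to R_k=0$ is valid over $\mathbb R$. It is a *cofactor certificate* if $R_k\subseteq\langle G_k\rangle$ for all $k$.

From a certificate, rule IR proves that $G_0=0$ and $G_m=0$ refine each other in initial states satisfying all $(R_k)'=0$. The procedure of [8] builds the following cofactor certificate.

**Definition 3 (Elimination chain).** Put
$$F_0=F,\qquad I_k=\langle F_k\rangle,\qquad J_k=I_k\cap\mathbb Q[\mathbf x],\qquad F_{k+1}=F_k\cup(R_k)',$$
where $R_k$ is a finite generating set of $J_k$. Write $I_\infty$ and $J_\infty$ for the unions of the two chains, and $\mathrm{rounds}(F)$ for the least $k$ with $I_{k+1}=I_k$.

By the product rule,
$$I_{k+1}=I_k+\langle (J_k)'\rangle=I_0+\langle (J_k)'\rangle. \tag{1}$$
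So the ideals do not depend on the chosen generators. By induction, every cofactor certificate satisfies $\langle G_k\rangle\subseteq I_k$. In particular, no cofactor certificate becomes regular sooner than the elimination chain.

**Example 1.** Consider the following system in the variables $z,u,v,g$:
$$z'^2=1,\qquad u'=0,\qquad z'v=u,\qquad v'=g.$$
Along a $C^1$ solution of positive duration, $v=\pm u$ is constant, so $g=0$. The first elimination finds $v^2-u^2\in J_0$. Differentiating this gives $vg\in J_1$. The next round adds $g^2+vg'$, whence
$$g^3=g(g^2+vg')-g'(vg)\in J_2 .$$
Thus $R_0=\{v^2-u^2\}$, $R_1=\{vg\}$, $R_2=\{g\}$ is a certificate that yields $g'=0$. Its last stage uses $g^3=0\to g=0$, which is not an ideal membership. We will embed this system in a larger one in which $g$ does enter the elimination ideal, but very late.

## 3 Linear Rule Systems

This section introduces Horn rules whose relations are modules over a polynomial ring. We use them to count to $\mathrm{tow}(h)$ and then translate them into a DAE.

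Let $Y$ be a finite set of parameters, $A=\mathbb Q[Y]$ and $\mathfrak m=\langle Y\rangle\subseteq A$.

**Definition 4 (Rule system).** A *rule system* consists of finitely many relation symbols $S$, each with an arity $r_S$, and finitely many rules
$$\rho:\qquad S(Q_\rho\mathbf w)\leftarrow T_1(P_1\mathbf w),\dots,T_j(P_j\mathbf w)\qquad(j\ge0).$$
Here $\mathbf w$ ranges over $A^{l_\rho}$, and every matrix entry is $0$, $1$ or a parameter. The *stages* of the system are the $A$-modules
$$S^0=0,\qquad W_\rho^k=\{\mathbf w\mid P_i\mathbf w\in T_i^k\text{ for all }i\},\qquad S^{k+1}=\sum_{\rho\text{ with head }S}Q_\rho W_\rho^k .$$

The stages ascend. Their unions $S^\infty$ are the least submodules closed under the rules.

**Power Rules.** Fix $h\ge1$ and write $K_i=\mathrm{tow}(i)$. The parameters are divided into levels
$$Y_i=\{s_i,t_i\}\quad(0\le i<h),\qquad Y_h=\{p_1,q_1,p_2,q_2\}.$$
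Let $\mathfrak a_i=\langle Y_0\cup\dots\cup Y_{i-1}\rangle$, with $\mathfrak a_0=0$. For $y\in Y_0$, take the rule $\mathsf G_y(a,ya)\leftarrow{}$ without premises. For $y\in Y_{i+1}$, put $s=s_i$ and $t=t_i$, and take
$$
\begin{aligned}
\text{(init)}&& \mathsf L_y(b,yb)&\leftarrow \mathsf G_s(a,b)\\
\text{(square)}&& \mathsf L_y(ta,tc)&\leftarrow \mathsf L_y(sa,sb),\ \mathsf L_y(sb,sc)\\
\text{(exit)}&& \mathsf G_y(a,b)&\leftarrow \mathsf G_t(a,\tilde a),\ \mathsf G_t(b,\tilde b),\ \mathsf L_y(\tilde a,\tilde b).
\end{aligned}
$$
The letters $a,b,c,\tilde a,\tilde b$ denote components of $\mathbf w$.

**Lemma 1 (Powers).** *Let $y\in Y_i$. Then $(1,y^{K_i})\in\mathsf G_y^\infty$, and every $(a,b)\in\mathsf G_y^\infty$ satisfies $b\equiv y^{K_i}a\pmod{\mathfrak a_i}$.*

*Proof.* See Appendix A.1.

**Example 2.** If $K_i=2$, then $\mathsf L_y$ successively acquires $s^2(1,y)$, $st(1,y^2)$ and $t^2(1,y^4)$. Each step trades an $s$ for a $t$ and composes the relation with itself. Being a module, $\mathsf L_y^\infty$ also contains unintended pairs such as $s^2t\,(0,y-y^2)$. Their degree in $s,t$ exceeds $K_i$, and (square) never lowers this degree. They therefore affect $\mathsf G_y$ only by terms in $\mathfrak a_{i+1}$.

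**Machine Rules.** A *counter machine* $M$ has finitely many locations, including $\ell_{\rm in}$ and $\ell_{\rm out}$, and two counters. Each transition $\ell\to\tilde\ell$ increments a counter, decrements it, or tests it for zero. Put $K=K_h$. All runs considered below keep both counters in $\{0,\dots,K\}$. A run is *accepting* if it leads from $(\ell_{\rm in},0,0)$ to $(\ell_{\rm out},K,K)$.

Following the complementary-counter idea of Lipton [10] and Mayr and Meyer [11], we encode counter values by
$$m(n_1,n_2)=p_1^{n_1}q_1^{K-n_1}p_2^{n_2}q_2^{K-n_2}.$$
The rule system $H(M,h)$ consists of the power rules and the rules below, with one instance of (inc), (dec) or (zero) for each transition on counter $j$:
$$
\begin{aligned}
\text{(start)}&& \mathsf C_{\ell_{\rm in}}(c)&\leftarrow \mathsf G_{q_1}(a,b),\ \mathsf G_{q_2}(b,c)\\
\text{(inc)}&& \mathsf C_{\tilde\ell}(p_ja)&\leftarrow \mathsf C_\ell(q_ja)\\
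\text{(dec)}&& \mathsf C_{\tilde\ell}(q_ja)&\leftarrow \mathsf C_\ell(p_ja)\\
\text{(zero)}&& \mathsf C_{\tilde\ell}(b)&\leftarrow \mathsf C_\ell(b),\ \mathsf G_{q_j}(a,b)\\
\text{(accept)}&& \mathsf{Acc}(a)&\leftarrow \mathsf G_{p_1}(a,b),\ \mathsf G_{p_2}(b,c),\ \mathsf C_{\ell_{\rm out}}(c)\\
\text{(out)}&& \mathsf{Out}(a)&\leftarrow\mathsf{Acc}(a).
\end{aligned}
$$

**Lemma 2 (Simulation).** *If $M$ has an accepting run, then $1\in\mathsf{Out}^\infty$. If it has no accepting run of fewer than $k$ steps, then $\mathsf{Out}^k\subseteq\mathfrak m$.*

*Proof.* See Appendix A.1.

**Realization as a DAE.** For each relation $S$ of $H(M,h)$, number its occurrences as a premise by $(S,1),\dots,(S,m_S)$. Let $P_{S,i}$ be the matrix at occurrence $(S,i)$, and write $(S,i)\in\rho$ if this occurrence belongs to rule $\rho$. The variables of the DAE are:

- the parameters $y\in Y$ and one further variable $z$;
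- tuples $\mathbf e_{S,0},\dots,\mathbf e_{S,m_S}$ of length $r_S$ for each relation $S$;
- a tuple $\mathbf f_\rho$ of length $l_\rho$ for each rule $\rho$.

With the convention $\mathbf e_{S,m_S+1}=0$, the equations are
$$y'=0,\qquad z'^2=1,\qquad \mathbf e_{S,i}'=\mathbf e_{S,i+1},\qquad \mathbf f_\rho'=Q_\rho^{\top}\mathbf e_{\mathrm{head}(\rho),0}, \tag{2}$$
$$z'\,\mathbf f_\rho=\sum_{(S,i)\in\rho}P_{S,i}^{\top}\,\mathbf e_{S,i}. \tag{3}$$
Call this system $E(M,h)$. Let $g$ be the single variable $\mathbf e_{\mathsf{Out},0}$, and obtain $F(M,h)$ from $E(M,h)$ by omitting the equation $g'=0$.

A fact $\mathbf v\in S$ is represented by the hidden constraint $\mathbf v\cdot\mathbf e_{S,0}=0$. Differentiation copies it to each occurrence of $S$. When the premises of $\rho$ hold at $\mathbf w$, equation (3) gives $\mathbf w\cdot\mathbf f_\rho=0$, whose differential is the conclusion of $\rho$. The unknown sign $z'$ prevents the procedure from differentiating (3) itself.

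Let $N_k\subseteq\mathbb Q[\mathbf x]$ be the ideal generated by:

- all products of two variables from the tuples $\mathbf e$ and $\mathbf f$, including squares;
- all $\mathbf v\cdot\mathbf e_{S,i}$ with $\mathbf v\in S^k$ and $0\le i\le m_S$;
- all $\mathbf w\cdot\mathbf f_\rho$ with $\mathbf w\in W_\rho^k$.

**Lemma 3 (Realization).** *The elimination chains of both $E(M,h)$ and $F(M,h)$ satisfy:*

1. *$J_k\subseteq N_k$ for every $k$.*
2. *$\mathbf v\cdot\mathbf e_{S,0}\in J_\infty$ for every $\mathbf v\in S^\infty$.*

**Lemma 4 (Output).** *Let $F=F(M,h)$. If $\mathsf{Out}^k\subseteq\mathfrak m$, then $g\notin N_k$ and $F_k$ is not regular. If $1\in\mathsf{Out}^\infty$, then $g\in J_\infty$ and some $F_k$ is regular.*

*Proofs.* See Appendix A.2.

## 4 Complexity of Index Reduction

This section states the main results. The first comes from a machine that only counts upward.

**Theorem 1 (Lower bound).** *For every $h\ge1$ there is a quadratic DAE $F$ in $52h+85$ variables, with coefficients in $\{0,\pm1\}$ and a distinguished variable $g$, such that:*

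1. *Some $F_k$ is regular, but every cofactor certificate ending in a regular system has more than $\mathrm{tow}(h)$ stages.*
2. *$g\in J_\infty\setminus J_{\mathrm{tow}(h)}$, so $\mathrm{rounds}(F)>\mathrm{tow}(h)$. The same holds for $F\cup\{g'\}$, which is already regular.*
3. *Every generating set of $J_\infty$ contains a polynomial of degree greater than $\mathrm{tow}(h)$.*
4. *A certificate with three stages ends in a regular system.*

*Proof.* See Appendix A.3.

By item 3, no algorithm writes down generators of $J_\infty$ as lists of monomials in elementary time, whether or not it proceeds in rounds. Item 2 shows how little implicitness is needed. Replacing $z'^2=1$ by $z'=1$ in $F\cup\{g'\}$ gives an explicit ODE with algebraic constraints, to which the doubly exponential bound of [14] applies.

A tower is also sufficient. Write $\exp_j$ for the $j$-fold iterate of $X\mapsto2^X$.

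**Theorem 2 (Upper bound).** *Every DAE $F$ in $n$ variables and of degree at most $d\ge1$ satisfies*
$$\mathrm{rounds}(F)\le\exp_{3n}(n+d+6).$$

*Proof.* See Appendix A.4.

Unused variables do not change the number of rounds. Hence the maximum of $\mathrm{rounds}(F)$ over quadratic systems in $n$ variables is $\mathrm{tow}(\Theta(n))$.

The class TOWER consists of the problems decidable in time $\mathrm{tow}(\eta(\text{input length}))$ for some elementary function $\eta$. Completeness refers to elementary many-one reductions [9, 20].

**Theorem 3 (Completeness).** *The following problems are TOWER-complete, and remain so for quadratic DAEs:*

1. *Given $F$, is some system $F_k$ of its elimination chain regular?*
2. *Given $F$ and a variable $g$, is $g\in J_\infty$?*

*Proof.* See Appendix A.5.

Finally, we record what is gained by using all real consequences. The following is a version of the classical geometric reduction [18, 19], stated for certificates.

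**Proposition 1 (Real consequences).** *Let $F$ have $n$ variables. Let $G_0,\dots,G_{n+1}$ be a certificate in which each $R_k$ generates the ideal of all $\varphi\in\mathbb Q[\mathbf x]$ that vanish on the real zeros of $G_k$. If any certificate for $F$ ends in $\tilde G$, then $G_{n+1}=0\to\tilde G=0$ is valid. If $\tilde G$ is regular, then so is $G_{n+1}$.*

*Proof.* See Appendix A.6.

## 5 Related work

*Deductive index reduction.* The procedure and rule studied here are from [8], which builds on a calculus for real-analytic solutions [7]. The completeness result of [8] does not bound the number of rounds. For explicit ODEs, stabilization of the chain of Lie derivatives underlies the invariance axiomatization of Platzer and Tan [16].

*Geometric and algebraic reduction.* The differentiation index of Gear [5] permits differentiating all equations, including those that contain derivatives. Our lower bound does not concern that index. Alternating projection and differentiation goes back to Reich [19] and to Rabier and Rheinboldt [18]. Pritchard and Sit [17] study an algebraic prolongation process and call its length the algebraic index. For unrestricted differentiation and consequences up to radicals, exponential lower bounds appear in [6]. Ovchinnikov, Pogudin and Vo [15] give a doubly exponential upper bound in that setting, and a lower bound that is asymptotically tight in dimension one. We know of no earlier non-elementary lower bound for an index reduction procedure for ordinary DAEs.

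*Ascending chains of ideals.* Chains restricted only by the growth of their degrees can have Ackermannian length [13]. Chains generated by polynomial substitutions lead to an Ackermann-complete problem [1]. The closest work to Theorem 2 is that of Novikov and Yakovenko [14], from whom we take the idea of using ascending colon ideals to force a descent in dimension. Theorem 1 shows that their elementary bound fails when differentiation alternates with elimination.

*Counter simulations.* Encoding bounded counters by monomials, and building each bound from the previous one, are ideas from [10, 11], where they give doubly exponential bounds. Lazić and Schmitz [9] obtain TOWER-hardness from branching rules on counters. Our power rules share this level-by-level design. They obtain exponentiation by composing submodules, and Lemma 3 implements the rules with a single derivation and a single sign.

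## 6 Conclusion

Index reduction by elimination ideals takes a tower of linear height in the worst case, and predicting its outcome is TOWER-complete. An elementary bound on the number of stages in rule IR therefore requires constraints from outside the elimination ideals. Real consequences reduce that number to $n+1$. Our hard systems have more equations than unknowns. We leave open whether reaching an implicit ODE can take non-elementarily many rounds for square systems.

## A Deferred Proofs

### A.1 Rule Systems

**Proof of Lemma 1.** We use induction on the level. For $y\in Y_0$ we have $\mathsf G_y^\infty=A\cdot(1,y)$ and $K_0=1$. Suppose the lemma holds at level $i<h$. Fix $y\in Y_{i+1}$, and in this proof write $s=s_i$, $t=t_i$, $K=K_i$.

*The required pair is derived.* We claim that
$$s^{K-j}t^j\,(1,y^{2^j})\in\mathsf L_y^\infty\qquad(0\le j\le K).$$
For $j=0$, apply (init) to $(1,s^K)$. To pass from $j<K$ to $j+1$, apply (square) with
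$$a=s^{K-j-1}t^j,\qquad b=y^{2^j}a,\qquad c=y^{2^j}b.$$
Its first premise is the claim for $j$, and its second premise is $y^{2^j}$ times the first. Finally, apply (exit) with $a=1$, $b=y^{2^K}$, $\tilde a=t^Ka$ and $\tilde b=t^Kb$. This gives $(1,y^{K_{i+1}})\in\mathsf G_y^\infty$.

*Every derived pair satisfies the congruence.* For $a\in A$, let $[a]_{\mu,\nu}\in\mathbb Q[Y_{i+1}\cup\dots\cup Y_h]$ be the coefficient of $s^\mu t^\nu$ in $a$ modulo $\mathfrak a_i$. Let $\widehat L$ consist of the pairs $(a,b)$ with
$$[a]_{\mu,\nu}=[b]_{\mu,\nu}=0\quad(\mu+\nu<K),\qquad [b]_{\mu,\nu}=y^{2^\nu}[a]_{\mu,\nu}\quad(\mu+\nu=K).$$
This set is closed under addition. We check that it is closed under the two rules with head $\mathsf L_y$.

- **(init).** By the induction hypothesis, $b\equiv s^Ka\pmod{\mathfrak a_i}$. The only possibly nonzero coefficient of $b$ with $\mu+\nu\le K$ is therefore $[b]_{K,0}$. Since $y^{2^0}=y$, we get $(b,yb)\in\widehat L$.

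- **(square).** Let $(sa,sb)$ and $(sb,sc)$ lie in $\widehat L$. Then the coefficients of $a,b,c$ vanish for $\mu+\nu<K-1$. For $\mu+\nu=K-1$,
$$[c]_{\mu,\nu}=y^{2^\nu}[b]_{\mu,\nu}=y^{2^{\nu+1}}[a]_{\mu,\nu}.$$
Multiplication by $t$ moves position $(\mu,\nu)$ to $(\mu,\nu+1)$ and leaves zeros at the positions $(\mu,0)$. Hence $(ta,tc)\in\widehat L$.

It follows that $\mathsf L_y^\infty\subseteq\widehat L$. In any instance of (exit), the induction hypothesis gives $\tilde a\equiv t^Ka$ and $\tilde b\equiv t^Kb$ modulo $\mathfrak a_i$. Therefore
$$[b]_{0,0}=[\tilde b]_{0,K}=y^{2^K}[\tilde a]_{0,K}=y^{2^K}[a]_{0,0}.$$
This says $b\equiv y^{K_{i+1}}a\pmod{\mathfrak a_{i+1}}$. ∎

**Proof of Lemma 2.** Here $K=K_h$. By Lemma 1, (start) derives $m(0,0)$. The rules (inc) and (dec) transform the code of a configuration into the code of its successor. If $n_j=0$, then $q_j^K$ divides the code, so (zero) applies. Thus $m(n_1,n_2)\in\mathsf C_\ell^\infty$ whenever $(\ell,n_1,n_2)$ is reachable. If there is an accepting run, then (accept) applies with $a=1$, $b=p_1^K$ and $c=m(K,K)$. Hence $1\in\mathsf{Out}^\infty$.

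For the second statement, work in $A/\mathfrak a_h=\mathbb Q[Y_h]$. The *bidegree* of a monomial is the pair of its degrees in $p_1,q_1$ and in $p_2,q_2$. Call a monomial *excessive* if both entries are at least $K$ and one exceeds $K$. We prove the following by induction on $k$:

> Every monomial of an element of $\mathsf C_\ell^k$ is excessive, or equals $m(n_1,n_2)$ for a configuration $(\ell,n_1,n_2)$ reachable in fewer than $k$ steps.

This is vacuous for $k=0$ and is preserved by sums, so it suffices to inspect single rule instances.

- **(start).** By Lemma 1, $c=m(0,0)\,a$. Every proper monomial multiple of $m(0,0)$ is excessive.
- **(inc).** Let $\xi$ be a monomial of $a$. The monomials $q_j\xi$ and $p_j\xi$ have the same bidegree, so if one is excessive, both are. If $q_j\xi$ encodes a configuration, then $n_j<K$ and $p_j\xi$ encodes its successor. The rule **(dec)** is symmetric.
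- **(zero).** By Lemma 1, every monomial of $b$ is divisible by $q_j^K$. If it encodes a configuration, then $n_j=0$ and the transition is enabled.

Suppose now that $\mathsf{Out}^k\not\subseteq\mathfrak m$. Since $\mathsf{Out}^k\subseteq\mathsf{Acc}^k$, some instance of (accept) has $c\in\mathsf C_{\ell_{\rm out}}^k$ and an $a$ with nonzero constant term. By Lemma 1, $c=m(K,K)\,a$ modulo $\mathfrak a_h$. So the non-excessive monomial $m(K,K)$ occurs in $c$, and there is an accepting run of fewer than $k$ steps. ∎

### A.2 Realization

**Proof of Lemma 3.** *Item 1.* Let $B_k$ be the quotient of $A[z,z',\mathbf e]$ by $z'^2-1$, all products of two $\mathbf e$-variables, and all $\mathbf v\cdot\mathbf e_{S,i}$ with $\mathbf v\in S^k$. As an $A$-module,
$$B_k=\Big(A\oplus\bigoplus_{S,i}A^{r_S}/S^k\Big)\otimes_{\mathbb Q}\mathbb Q[z,z']/\langle z'^2-1\rangle. \tag{4}$$
The second factor has the basis $z^j,\ z^jz'$ for $j\ge0$.

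Define a ring homomorphism $\sigma_k:\mathbb Q[\mathbf x,\mathbf x']\to B_k$ by sending $y,z,z',\mathbf e$ to their classes and
$$y'\mapsto0,\qquad \mathbf e_{S,i}'\mapsto\mathbf e_{S,i+1},\qquad \mathbf f_\rho'\mapsto Q_\rho^\top\mathbf e_{\mathrm{head}(\rho),0},\qquad \mathbf f_\rho\mapsto z'\sum_{(S,i)\in\rho}P_{S,i}^\top\mathbf e_{S,i}.$$
It annihilates all equations (2) and (3). Since the stages ascend, $\ker\sigma_k\subseteq\ker\sigma_{k+1}$.

We first show
$$\ker\sigma_k\cap\mathbb Q[\mathbf x]=N_k. \tag{5}$$
The generators of $N_k$ map to zero by the definitions of $B_k$ and $W_\rho^k$. Conversely, let $\varphi\in\mathbb Q[\mathbf x]$ map to zero. Modulo products of two $\mathbf e$- or $\mathbf f$-variables, write
$$\varphi\equiv\sum_j z^j\Big(a_j+\sum_{S,i}\mathbf v_{j,S,i}\cdot\mathbf e_{S,i}+\sum_\rho\mathbf w_{j,\rho}\cdot\mathbf f_\rho\Big)$$
with coefficients in $A$. By (4), the vanishing of the coefficient of $z^j$ in $\sigma_k(\varphi)$ gives $a_j=0$ and $\mathbf v_{j,S,i}\in S^k$. The coefficient of $z^jz'$ is
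$$\sum_\rho\ \sum_{(S,i)\in\rho}(P_{S,i}\mathbf w_{j,\rho})\cdot\mathbf e_{S,i}.$$
Each occurrence $(S,i)$ belongs to exactly one rule, so these terms lie in distinct direct summands of (4). Each of them must vanish, which means $\mathbf w_{j,\rho}\in W_\rho^k$. Thus $\varphi\in N_k$, proving (5).

Next, $\sigma_{k+1}$ annihilates the differential of each generator of $N_k$:

- The differential of a product of two $\mathbf e$- or $\mathbf f$-variables maps into $\langle\mathbf e\rangle^2=0$.
- $(\mathbf v\cdot\mathbf e_{S,i})'$ maps to $\mathbf v\cdot\mathbf e_{S,i+1}$, which is zero for $\mathbf v\in S^k$.
- $(\mathbf w\cdot\mathbf f_\rho)'$ maps to $(Q_\rho\mathbf w)\cdot\mathbf e_{\mathrm{head}(\rho),0}$, which is zero in $B_{k+1}$ for $\mathbf w\in W_\rho^k$.

It also annihilates the generators themselves. By the product rule, $(N_k)'\subseteq\ker\sigma_{k+1}$.

Now $I_0\subseteq\ker\sigma_0$. If $I_k\subseteq\ker\sigma_k$, then $J_k\subseteq N_k$ by (5), and so $I_{k+1}\subseteq\ker\sigma_{k+1}$ by (1). Induction proves item 1.

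*Item 2.* We use $J_\infty=I_\infty\cap\mathbb Q[\mathbf x]$ and $(J_\infty)'\subseteq I_\infty$, and prove the claim for $\mathbf v\in S^k$ by induction on $k$. The case $k=0$ is trivial. Assume it for $k$. For $i<m_S$,
$$(\mathbf v\cdot\mathbf e_{S,i})'\equiv\mathbf v\cdot\mathbf e_{S,i+1}\pmod{I_0}.$$
Hence $\mathbf v\cdot\mathbf e_{S,i}\in J_\infty$ for all $\mathbf v\in S^k$ and all $i\le m_S$. For $\mathbf w\in W_\rho^k$, equation (3) and $z'^2=1$ give
$$\mathbf w\cdot\mathbf f_\rho\equiv z'\sum_{(S,i)\in\rho}(P_{S,i}\mathbf w)\cdot\mathbf e_{S,i}\pmod{I_0}.$$
So $\mathbf w\cdot\mathbf f_\rho\in J_\infty$. Its differential is congruent modulo $I_0$ to $(Q_\rho\mathbf w)\cdot\mathbf e_{\mathrm{head}(\rho),0}$, which therefore lies in $J_\infty$. Summing over rules proves the claim for $k+1$. The equation $g'=0$ was not used. ∎

**Proof of Lemma 4.** Suppose $\mathsf{Out}^k\subseteq\mathfrak m$. Let $\Lambda\subseteq\mathbb R^{2n}$ be the line on which $\mathbf x=0$, $z'=1$, $g'$ is arbitrary, and all other differential variables are zero. The system $F$ vanishes on $\Lambda$.

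Every generator of $N_k$ has zero constant term, and its linear part contains neither $z$ nor $g$. For the generators $a\,g$ with $a\in\mathsf{Out}^k$, this holds because $a\in\mathfrak m$. The same is then true of every $\varphi\in N_k$. Consequently $g\notin N_k$, and $(N_k)'$ vanishes on $\Lambda$. By (1) and Lemma 3, $I_{k+1}$ vanishes on $\Lambda$, and hence so does $F_k$. The $g'$-column of its Jacobian is zero along $\Lambda$, so $F_k$ is not regular.

If $1\in\mathsf{Out}^\infty$, then $g\in J_\infty$ by Lemma 3. So some $I_k$ contains $g'$, and hence all of (2). The Jacobian of (2) with respect to $\mathbf x'$ is diagonal, with entries $1$ and one entry $2z'=\pm2$. Thus (2) is regular, and so is $F_k$. ∎

### A.3 Lower Bound

**Proof of Theorem 1.** Let $M$ have a single location $\ell_{\rm in}=\ell_{\rm out}$ and one incrementing loop for each counter. It has accepting runs, and each has exactly $2K$ steps, where $K=\mathrm{tow}(h)$. Let $F=F(M,h)$. The equations (2) and (3) are quadratic with coefficients in $\{0,\pm1\}$.

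The variables are counted as follows.

- Each of the two $y\in Y_0$ contributes $4$: itself, the pair $\mathbf e_{\mathsf G_y,0}$, and one rule variable.
- Each of the other $2h+2$ parameters contributes $26$: itself, two pairs $\mathbf e_{S,0}$, nine rule variables, and six binary premises.
- The machine contributes $24$: three unary relations, and $7+2+2+8+2$ variables for its five rules and their premises.

Together with $z$, the total is $8+26(2h+2)+24+1=52h+85$.

*Items 1 and 2.* By Lemma 2, $1\in\mathsf{Out}^\infty$ and $\mathsf{Out}^K\subseteq\mathfrak m$. By Lemma 4, some $F_k$ is regular but $F_K$ is not. A cofactor certificate with $m\le K$ stages has $\langle G_m\rangle\subseteq I_K$, so $G_m$ is not regular. Moreover $g\notin N_K$. Lemma 3 therefore gives $g\in J_\infty\setminus J_K$ both for $F$ and for $F\cup\{g'\}=E(M,h)$. The latter contains (2), so it is regular.

*Item 3.* Fix $y\in Y_h$ and put $\bar A=A/\mathfrak a_h=\mathbb Q[Y_h]$. For $\varphi\in\mathbb Q[\mathbf x]$, let $\bar\varphi\in\bar A$ be obtained by setting $z,\mathbf e,\mathbf f$ to zero and reducing modulo $\mathfrak a_h$. Let $\lambda(\varphi)\in\bar A^2$ be the image under this substitution of the gradient of $\varphi$ with respect to the pair $\mathbf e_{\mathsf G_y,0}$.

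For $\varphi\in N_k$ we have $\bar\varphi=0$, so $\lambda(r\varphi)=\bar r\,\lambda(\varphi)$ for every $r$. Applying Lemma 1 to the generators of $N_k$ gives $\lambda(N_k)\subseteq\bar A\cdot(1,y^K)$. By Lemmas 1 and 3,
$$(1,y^K)\in\lambda(J_\infty)\subseteq\bar A\cdot(1,y^K).$$
Every generating set of $J_\infty$ thus contains a $\varphi$ with $\lambda(\varphi)\ne0$. The second entry of $\lambda(\varphi)$ is a nonzero multiple of $y^K$, so $\deg\varphi>K$.

*Item 4.* Put $u=\mathbf e_{\mathsf{Acc},1}$ and $v=\mathbf f_{(\mathrm{out})}$. Since $\mathsf{Acc}$ occurs only once as a premise, $F$ contains the four equations of Example 1. The three-stage certificate given there adds $g'$, which completes the regular system (2). ∎

### A.4 Upper Bound

We use standard facts on elimination orders and affine Hilbert functions [3, Chs. 3 and 9], and the following result.

**Dubé's bound [4].** *An ideal generated by polynomials of degree at most $d$ in $N$ variables over a field has, for every monomial order, a Gröbner basis of degree at most $2(d^2/2+d)^{2^{N-1}}$.*

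For $N=2n$ this is less than $(d+1)^{4^n}$. Fix a block order that eliminates $\mathbf x'$ and restricts to a degree-compatible order on $\mathbb Q[\mathbf x]$. Put
$$d_k=(d+1)^{4^{nk}}-1.$$
Taking differentials does not raise degrees. By induction, $I_k$ is generated in degree at most $d_k$, and $J_k$ has a Gröbner basis of degree at most $d_{k+1}$.

Let $C_k=J_k:J_{k+1}$ and $\kappa_k=\dim\mathbb Q[\mathbf x]/C_k$, where the zero ring has dimension $-1$. Thus $\kappa_k=-1$ exactly when $J_{k+1}=J_k$.

**Lemma 5.** *$C_k\subseteq C_{k+1}$ for all $k$, and $n-1\ge\kappa_0\ge\kappa_1\ge\cdots$.*

*Proof.* Let $r\in C_k$ and $\varphi\in J_{k+1}$. Then
$$r\,(\varphi)'=(r\varphi)'-\varphi\,(r)'. \tag{6}$$
Both terms on the right lie in $I_{k+1}$, because $r\varphi\in J_k$ and $\varphi\in I_{k+1}$. By (1), $rI_{k+2}\subseteq I_{k+1}$, so $r\in C_{k+1}$.

If $J_0\neq0$, then $C_0\supseteq J_0$ is nonzero, so $\kappa_0\le n-1$. If $J_0=0$, then $I_1=I_0$ and $\kappa_0=-1$. ∎

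**Lemma 6.** *If $\kappa_k=\dots=\kappa_{k+L-1}=\kappa\ge0$, then $L\le(d_{k+1}+1)^n$.*

*Proof.* Let $H_j(\tau)$ count the monomials of degree at most $\tau$ in $\mathrm{in}(J_{j+1})\setminus\mathrm{in}(J_j)$. Since the order is degree-compatible,
$$H_j(\tau)=\dim_{\mathbb Q}\,(J_{j+1})_{\le\tau}/(J_j)_{\le\tau}.$$
This is a difference of affine Hilbert functions, so it agrees with an integer-valued polynomial for large $\tau$.

That polynomial has degree $\kappa_j$. To see this, let $\psi_1,\dots,\psi_m$ be a Gröbner basis of $J_{j+1}$, of degree at most $\Delta$. Let $\chi$ be the affine Hilbert function of $\mathbb Q[\mathbf x]/C_j$. Each element of $(J_{j+1})_{\le\tau}$ is a sum $\sum r_i\psi_i$ with $\deg r_i\le\tau$, and its class modulo $J_j$ depends only on the $r_i$ modulo $C_j$. So $H_j(\tau)\le m\,\chi(\tau)$. Conversely, the map $r\mapsto(r\psi_i\bmod J_j)_i$ has kernel $C_j$, so $\chi(\tau-\Delta)\le m\,H_j(\tau)$.

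An integer-valued polynomial of degree $\kappa$ with positive leading coefficient has leading coefficient at least $1/\kappa!$. Hence the number $H(\tau)$ of monomials of degree at most $\tau$ in
$$\mathcal M=\mathrm{in}(J_{k+L})\setminus\mathrm{in}(J_k)$$
is eventually a polynomial of degree $\kappa$ with leading coefficient at least $L/\kappa!$.

Put $D=d_{k+1}$. The minimal generators of $\mathrm{in}(J_k)$ have all exponents at most $D$. So a monomial of $\mathcal M$ stays in $\mathcal M$ when we increase exponents that are already at least $D$. If it had $\kappa+1$ such exponents, then $H(\tau)$ would grow at least like $\tau^{\kappa+1}$. Thus every monomial of $\mathcal M$ has at least $n-\kappa$ exponents below $D$, and
$$H(\tau)\le\binom n\kappa D^{\,n-\kappa}\binom{\tau+\kappa}{\kappa}.$$
Comparing leading coefficients gives $L\le\binom n\kappa D^{n-\kappa}\le(D+1)^n$. ∎

**Proof of Theorem 2.** Put
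$$\theta(k)=k+(d_{k+1}+1)^n=k+(d+1)^{n4^{n(k+1)}}.$$
By Lemmas 5 and 6, $\kappa_{\theta(k)}<\kappa_k$ whenever $\kappa_k\ge0$. Since $\kappa_0\le n-1$, we have $J_{k+1}=J_k$ at $k=\theta^n(0)$, where $\theta^n$ is the $n$-fold iterate. By (1), $I_{k+2}=I_{k+1}$ for this $k$, so $\mathrm{rounds}(F)\le\theta^n(0)+1$.

If $X\ge n+d+6\geq8$ and $k+1\le X$, then
$$\theta(k)+1\le X+X^{X4^{X^2}}\le2^{2^{3X^2}}\le\exp_3(X),$$
where the last step uses $3X^2\le2^X$. Applying this $n$ times proves the bound. ∎

### A.5 TOWER-Completeness

We use Hermann's bound in the form proved in the appendix of [11]. *If $\varphi$ lies in an ideal generated by $m$ polynomials of degree at most $d$ in $N$ variables over $\mathbb Q$, then it has a representation with cofactors of degree at most $\deg\varphi+(md)^{2^N}$.*

**Proof of Theorem 3.** *Hardness.* Fix a Turing machine running in time $\mathrm{tow}(\eta(|w|))$ on input $w$, with $\eta$ elementary. Minsky's simulation [12] gives a two-counter machine $M_w$ that loads $w$ and simulates the computation. It can be constructed in elementary time, and its counter values are bounded by a fixed elementary function of $|w|$ and the running time. We can therefore compute an $h$, elementary in $|w|$, such that these values stay below $\mathrm{tow}(h)$.

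On acceptance, let $M_w$ enter a location $\ell_{\rm out}$ whose only transitions are two incrementing loops. Then $M_w$ has an accepting run in the sense of Section 3 exactly when $w$ is accepted. By Lemmas 2–4, this is equivalent to each of the two properties for the quadratic DAE $F(M_w,h)$. That DAE has size polynomial in $|M_w|+h$.

*Membership.* Let $k_*=\exp_{3n}(n+d+6)$. We show that $F_{k_*}$ can be computed in time elementary in $k_*$ and the input size. Clear denominators first.

In round $k$, take for $R_k$ a vector space basis of $(J_k)_{\le d_{k+1}}$. By Appendix A.4 it generates $J_k$, and it has at most $(d_{k+1}+1)^n$ elements. So the number and degrees of the polynomials in $F_k$ are elementary in $k_*$ and the input size, uniformly for $k\le k_*$.

By Hermann's bound, $R_k$ can be obtained from a homogeneous linear system. Its unknowns are the coefficients of the cofactors. Its equations say that the resulting combination of $F_k$ has no monomial that involves $\mathbf x'$ or has degree above $d_{k+1}$. The dimensions of all these systems are bounded by a single number $U$, elementary in $k_*$ and the input size, and their entries are coefficients of $F_k$.

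By Cramer's rule, integer solutions can be chosen so that one round multiplies the bit length of the coefficients by at most $U^{O(1)}$. All $k_*$ rounds therefore multiply it by at most $U^{O(k_*)}$. This proves the claimed running time.

By Theorem 2, $I_{k_*}=I_\infty$. Whether $g\in I_{k_*}$ is decided by one more linear system. Regularity of $F_{k_*}$ is a sentence of real arithmetic, decidable in elementary time [2]. Both problems thus lie in TOWER. ∎

### A.6 Real Consequences

**Proof of Proposition 1.** Continue the certificate indefinitely in the same way. Let $Z_k\subseteq\mathbb R^{2n}$ be the real zero set of $G_k$. Put $\mathcal J_k=\langle R_k\rangle\subseteq\mathbb Q[\mathbf x]$ and $\mathcal C_k=\mathcal J_k:\mathcal J_{k+1}$. The ideals $\mathcal J_k$ are radical and ascending. By the product rule, $Z_{k+1}$ consists of the points of $Z_k$ at which $(\mathcal J_k)'$ vanishes.

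Let $r\in\mathcal C_k$ and $\varphi\in\mathcal J_{k+1}$. The right side of (6) vanishes on $Z_{k+1}$. So every point of $Z_{k+1}$ with $r\ne0$ lies in $Z_{k+2}$, and therefore $r\mathcal J_{k+2}$ vanishes on $Z_{k+1}$. Since also $\mathcal J_{k+1}\subseteq\mathcal C_{k+1}$, we obtain
$$\mathcal C_k+\mathcal J_{k+1}\subseteq\mathcal C_{k+1}.$$
As $\mathcal J_k$ is radical, $\mathcal C_k$ is the intersection of those minimal primes of $\mathcal J_k$ that do not contain $\mathcal J_{k+1}$. Every prime over $\mathcal C_{k+1}$ strictly contains one of them. Hence $\dim\mathbb Q[\mathbf x]/\mathcal C_k$ strictly decreases until it reaches $-1$. As in Lemma 5, it starts at $n-1$ or less. So $\mathcal J_n=\mathcal J_{n+1}$.

Let $\tilde G_0,\dots,\tilde G_m=\tilde G$ be any certificate for $F$, with constraint sets $\tilde R_i$. If $\tilde G_i$ vanishes on $Z_{n+1}$, then $\tilde R_i\subseteq\mathcal J_{n+1}=\mathcal J_n$, so $(\tilde R_i)'$ vanishes on $Z_{n+1}$ too. By induction, $\tilde G$ vanishes on $Z_{n+1}$, and all $\tilde R_i$ lie in $\mathcal J_n$.

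Finally, the $\mathbf x'$-gradient of $(\varphi)'$ is the $\mathbf x$-gradient of $\varphi$. For $\varphi\in\mathcal J_n$, at a point of $Z_{n+1}$, this is a linear combination of the gradients of $R_n$. So at each such point, the Jacobian rows of $\tilde G$ lie in the span of the Jacobian rows of $G_{n+1}$. If $\tilde G$ is regular, then so is $G_{n+1}$. ∎
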